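\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rs}{R_{\mathrm{sum}}}
\newcommand{\Rp}{\mathscr{R}_{\mathrm{sum}}}
\newcommand{\Ss}{S_{\mathrm{sum}}}
\newcommand{\St}{\tilde{S}_{\mathrm{sum}}}
\newcommand{\Spop}{\mathcal{S}_{\mathrm{sum}}}
\newcommand{\Ts}{\Theta_{\mathrm{sum}}}

\title{A short proof and a correction of the error bounds\\ for multi-layer latent class analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Qing (2024) bounds the errors of three spectral methods for the multi-layer latent class model. We show by counterexamples that two of its three assertions are false as stated. We prove the first assertion unchanged, and the other two with their original rates under additional hypotheses. For a bounded number of balanced classes and bounded responses, the hypothesis added to the clustering bounds is that a subject's expected total response exceeds a large multiple of a logarithm, and this order is sharp. The proof uses a triangle inequality for projections, a row-sum estimate for nonnegative matrices, and a short leave-one-out step. Beyond elementary linear algebra and probability, it cites only Tropp's trace inequality. It also yields exact recovery for the two methods based on Gram matrices.
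\end{abstract}

\section{Introduction}
When the same subjects answer the same items on several occasions, the responses form multi-layer categorical data. Latent class analysis seeks groups of subjects who respond alike. Qing \cite{qing24} introduced a model for such data and three spectral methods, based on the sum of response matrices (LCA-SoR), the sum of Gram matrices (LCA-SoG), and the debiased sum of Gram matrices (LCA-DSoG). Theorem 1 of \cite{qing24} has three assertions. They bound the clustering error of LCA-SoR, the clustering errors of the two Gram methods, and the error in the item parameters.

The argument in \cite{qing24} combines the population eigenstructure, the matrix Bernstein inequality, a subspace perturbation theorem, and a K-means lemma from \cite{joseph}. It has two gaps. Bernstein's inequality is applied to the products $R_l(i,j)R_l(\bar i,j)$, which are dependent. In addition, a term $O(\sqrt{KN_{\max}/N_{\min}})$ is discarded from the bound on the item parameters. Neither gap can be filled without changing the statement, and we know of no earlier correction.

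The closest related results concern networks. Lei and Lin \cite{leilin} and Su et al.\ \cite{su} control debiased sums by decoupling. Ndaoud, Sigalla and Tsybakov \cite{nst} split a diagonal-deleted Gram matrix into independent column contributions, as we do, and bound their moments combinatorially. Exact recovery from this matrix in bipartite networks is studied in \cite{cai,braun,qing26}. In particular, Braun \cite{braun} reaches the optimal sparsity order for balanced classes, using a Feige--Ofek argument and conditioning on all rows but one. Our leave-one-out step follows Abbe, Fan, Wang and Zhong \cite{afwz}, and passing from row-wise bounds to exact K-means recovery is also a known device \cite{swz}. Reading K-means as approximation of a projection is due to Bach and Jordan \cite{bach}. Meil\u{a} \cite{meila} compared the resulting distance with the misclassification error. We prove every version of these ideas that we use. The contributions are the following.
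\begin{itemize}
\item \textbf{A short proof.} One deterministic lemma replaces the eigenstructure, perturbation and K-means lemmas, and it also handles the item parameters. The dependence in the Gram matrix is treated by bounding the row sums of a nonnegative matrix, with no decoupling, truncation, nets or path counting.
\item \textbf{The original rates.} We obtain all the rates of \cite{qing24}, including their dependence on the number and sizes of the classes. For the Gram methods, the point is that under one added assumption a small stated rate forces exact recovery.
\item \textbf{Counterexamples.} We show that the second and third assertions fail under their original hypotheses.
\end{itemize}

\emph{Notation:} We write $[m]=\{1,\dots,m\}$, $e_i$ for a coordinate vector, and $\mathbf 1$ for the all-ones vector. A matrix $H$ has transpose $H'$, rows $H(i,:)$, singular values $\sigma_1(H)\ge\sigma_2(H)\ge\cdots$, spectral norm $\|H\|$, and Frobenius norm $\|H\|_F$. We put $\|H\|_{2,\infty}=\max_i\|H(i,:)\|$. The semidefinite order is $\preceq$.

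\section{Model}
There are $N$ subjects, $J$ items and $L$ layers. The subjects form nonempty classes $\mathcal C_1,\dots,\mathcal C_K$ of sizes $N_1,\dots,N_K$, with classification matrix $Z\in\{0,1\}^{N\times K}$. Layer $l$ has item parameters $\Theta_l\in[0,M]^{J\times K}$. The responses are independent, with
\[
R_l(i,j)\sim\mathrm{Binomial}\big(M,\mathscr R_l(i,j)/M\big),\qquad \mathscr R_l=Z\Theta_l'.
\]
Let $\rho$ be the largest entry of all the $\Theta_l$, and put $B_l=\Theta_l/\rho$. Each response is a sum of $M$ independent Bernoulli trials, and its mean and variance are at most $\rho$. With $N_{\min}$ and $N_{\max}$ the extreme class sizes, set
\[
\kappa=N_{\max}/N_{\min},\qquad \tau=\log(N+J+L),\qquad \Ts=\textstyle\sum_l\Theta_l .
\]

\section{Algorithms}
Let $\Rs=\sum_lR_l$ and $\Ss=\sum_lR_lR_l'$, and let $\St$ be $\Ss$ with its diagonal set to zero. LCA-SoR, LCA-SoG and LCA-DSoG apply the following steps to $G=\Rs$, $\Ss$ and $\St$, respectively.
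\begin{enumerate}
\item Let $\hat V\in\mathbb R^{N\times K}$ consist of the top $K$ orthonormal left singular vectors of $G$. For the Gram methods, take eigenvectors for the $K$ eigenvalues largest in magnitude.
\item Run K-means: choose centres $z_1,\dots,z_K$ minimizing $\sum_i\min_k\|\hat V(i,:)-z_k\|^2$, and assign each subject to its nearest centre, with ties going to the smallest index. This gives classes $\hat{\mathcal C}_k$ and a classification matrix $\hat Z$.
\item Set $\hat\Theta_l=R_l'\hat Z(\hat Z'\hat Z)^{-1}$.
\end{enumerate}
No estimated class is empty. Indeed, $\hat V$ has at least $K$ distinct rows, so an unused centre could be moved onto a row to lower the cost. The two errors are
\[
\hat f=\min\max_{k\in[K]}\frac{|\mathcal C_k\,\triangle\,\hat{\mathcal C}_k|}{N_K},\qquad
\hat g=\min\frac{\|\sum_l(\hat\Theta_l-\Theta_l)\|_F}{\|\Ts\|_F},
\]
where the minima are over labellings of the estimated classes. Our bounds also hold with $N_k$ or $N_{\min}$ in place of $N_K$.

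Let $P$, $\hat P$ and $Q$ be the orthogonal projections onto the column spaces of $Z$, $\hat Z$ and $\hat V$. Multiplication by $P$ replaces each row of a matrix by its class average. On projections of rank $K$ we use the metric
\[
d(P_1,P_2)=\|P_1-P_2\|_F/\sqrt2=\sqrt{K-\tr(P_1P_2)}=\|(I-P_1)P_2\|_F .
\]
The next two lemmas are deterministic.

\begin{lem}\label{lem:proj}
Suppose that $P\mathcal G=\mathcal G$, $\sigma_K(\mathcal G)\ge\lambda$ and $\|G-\mathcal G\|\le\Delta$, where $\lambda,\Delta>0$. Put $\delta=\sqrt K\Delta/\lambda$ and $\chi=d(\hat P,P)^2$. Then:
\begin{enumerate}
\item $d(Q,P)\le2\delta$ and $\chi\le16\delta^2$.
\item $\hat f\le2K\kappa\chi$.
\item If $\chi\le1/4$, then $\displaystyle\hat g\le\sqrt{\frac{2K}{N_{\min}}}\,\frac{\|\Rs-Z\Ts'\|}{\|\Ts\|_F}+2\chi$.
\end{enumerate}
\end{lem}

For symmetric $G$ and $\mathcal G$, put $W=G-\mathcal G$, and let $W^{(i)}$ be $W$ with row and column $i$ set to zero. Let $V^{(i)}$ consist of the top $K$ orthonormal eigenvectors of $\mathcal G+W^{(i)}$, ordered by magnitude and chosen by a fixed rule.

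\begin{lem}\label{lem:exact}
In the setting of Lemma \ref{lem:proj}, let $G$ and $\mathcal G$ be symmetric, and suppose that
\begin{equation}\label{eq:row}
|W(i,:)v|\le\Delta\|v\|_\infty\quad\text{for every $i\in[N]$ and every column $v$ of $V^{(i)}$.}
\end{equation}
If $\delta\sqrt\kappa\le1/100$, then $\hat f=0$.
\end{lem}

\section{Main results}
The first four assumptions are those of \cite{qing24}. The constants in $O(\cdot)$ depend only on $a_1$ and $a_2$. For $a\gg b$ it suffices that $a/b$ exceed a large constant depending only on $a_1$ and $a_2$.
\begin{assum}\label{A1} $\rho L\max(N,J)\gg M^2\tau$.\end{assum}
\begin{assum}\label{A2} $\rho^2NJL\gg M^4\tau$.\end{assum}
\begin{assum}\label{A3} $\sigma_K(\sum_lB_l)\ge a_1\sqrt JL$ for a constant $a_1>0$.\end{assum}
\begin{assum}\label{A4} $\sigma_K(\sum_lB_l'B_l)\ge a_2JL$ for a constant $a_2>0$.\end{assum}
Assumption \ref{A2} can be met by increasing $N$ alone, which adds no responses from any given subject. The next assumption supplies such responses.
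\begin{assum}\label{A5} $\rho JL\gg KM\kappa(N/N_{\min})^2\tau$.\end{assum}
When $K$, $M$ and $\kappa$ are bounded, it reads $\rho JL\gg\tau$.

The population matrices are $\Rp=Z\Ts'$ and $\Spop=Z(\sum_l\Theta_l'\Theta_l)Z'$. All the probability needed for the upper bounds is in the following lemma.

\begin{lem}\label{lem:conc}
Put $\nu=\rho^2NJL(1+M\rho N)$. With probability at least $1-10(N+J+L)^{-4}$, the following hold.
\begin{enumerate}
\item Under Assumption \ref{A1}, $\|\Rs-\Rp\|\le40\sqrt{\rho L\max(N,J)\tau}$.
\item Under Assumption \ref{A2} and $\rho JL\ge M\tau$, both $\|W\|\le\Delta$ and \eqref{eq:row} hold with $\mathcal G=\Spop$ and $\Delta=80\sqrt{\nu\tau}+\beta^2JL$. Here $\beta=\rho$ for $G=\St$, and $\beta=M$ for $G=\Ss$.
\end{enumerate}
\end{lem}

The rates in Theorem 1 of \cite{qing24} are
\begin{align*}
r_{\mathrm{SoR}}&=\frac{K^2N_{\max}\max(J,N)\tau}{\rho N_{\min}^2JL},&
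r_{\mathrm{DSoG}}&=\frac{K^2N_{\max}N\tau}{\rho^2N_{\min}^3JL}+\frac{K^2N_{\max}}{N_{\min}^3},\\
r_\Theta&=\sqrt{\frac{K\max(J,N)\tau}{\rho N_{\min}JL}},&
r_{\mathrm{SoG}}&=\frac{K^2N_{\max}N\tau}{\rho^2N_{\min}^3JL}+\frac{K^2N_{\max}M^4}{N_{\min}^3\rho^4}.
\end{align*}
That theorem claims, with probability $1-o((N+J+L)^{-3})$, part (i) below; the bound $\hat f_{\mathcal M}=O(r_{\mathcal M})$ for both Gram methods $\mathcal M$ under Assumptions \ref{A2} and \ref{A4} alone; and the bound $\hat g=O(r_\Theta)$ for all methods under Assumptions \ref{A1} and \ref{A3} alone. To state the corrected theorem, put
\[
r_0=\frac{K^2MN_{\max}N^2\tau}{\rho N_{\min}^3JL}.
\]

\begin{thm}\label{thm:main}
There is a constant $c>0$, depending only on $a_1$ and $a_2$, such that the following hold with probability at least $1-10(N+J+L)^{-4}$, for each $\mathcal M\in\{\mathrm{DSoG},\mathrm{SoG}\}$.
\begin{itemize}
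\item[(i)] Under Assumptions \ref{A1} and \ref{A3}, $\hat f_{\mathrm{SoR}}=O(r_{\mathrm{SoR}})$.
\item[(ii)] Under Assumptions \ref{A2} and \ref{A4}, $\hat f_{\mathcal M}=O(r_{\mathcal M}+r_0)$. If also $M\rho N\le1$ or Assumption \ref{A5} holds, then
\[
\hat f_{\mathcal M}=O(r_{\mathcal M}).
\]
Under Assumptions \ref{A2}, \ref{A4} and \ref{A5}, $\hat f_{\mathcal M}=0$ whenever $r_{\mathcal M}\le cK$.
\item[(iii)] Under Assumptions \ref{A1} and \ref{A3}, the bound $\hat g=O(r_\Theta)$ holds for LCA-SoR if $r_\Theta\le c$. It holds for method $\mathcal M$ if, in addition to Assumptions \ref{A1} and \ref{A3}, Assumptions \ref{A2}, \ref{A4} and \ref{A5} hold and $r_{\mathcal M}\le cK$.
\end{itemize}
\end{thm}

Part (ii) has the following immediate consequence.

\begin{cor}
Let $K$, $M$ and $\kappa$ be bounded, and let Assumption \ref{A4} hold. If $N$, $\rho JL/\tau$ and $\rho^2NJL/\tau$ tend to infinity, then LCA-DSoG recovers the classes exactly with probability $1-O((N+J+L)^{-4})$. So does LCA-SoG if also $\rho^2N\to\infty$.
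\end{cor}

The next result shows that the original statement had to be changed.

\begin{prop}\label{prop:counter}
For each item below there is a sequence of models with $K=3$, $M=\kappa=1$ and $N\to\infty$ in which the stated error bound holds with probability tending to one.
\begin{itemize}
\item[(a)] Assumptions \ref{A1}--\ref{A4} hold and $\rho JL\sim3\tau$. Both Gram methods have $\hat f_{\mathcal M}\ge\frac12N^{-1/2}$, although $r_{\mathcal M}=O(N^{-3/4})$.
\item[(b)] Assumptions \ref{A1}--\ref{A5} hold. LCA-SoG has $\hat g\ge1/\sqrt6$, although $r_\Theta\to0$.
\item[(c)] Assumptions \ref{A1} and \ref{A3} hold. LCA-SoR has $\hat g\ge N^{1/3}r_\Theta$.
\end{itemize}
\end{prop}

By (a), the second assertion of \cite{qing24} is false, and the logarithmic order in Assumption \ref{A5} cannot be lowered. The bound on $\|\St-\Spop\|$ in Lemma 2 of \cite{qing24} is therefore false too, since our Lemma \ref{lem:proj} would turn it into the rate $r_{\mathrm{DSoG}}$. By (b) and (c), the third assertion is false, and the conditions on $r_{\mathrm{SoG}}$ and $r_\Theta$ in (iii) cannot be omitted.

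\section{Conclusion and future work}
The error rates of \cite{qing24} follow from two deterministic lemmas and one concentration lemma, once the hypotheses are corrected. We have not determined every parameter range in which the original rates hold. For bounded $K$, $M$ and $\kappa$, Theorem \ref{thm:main} gives the clustering rates of the Gram methods when $\rho N=O(1)$ or $\rho JL\gg\tau$. In the remaining range these rates can fail, and we prove only the bound with the extra term $r_0$. The sharp error in that range is left open here, as is the best dependence of Assumption \ref{A5} on $K$, $M$ and $\kappa$.

\appendix
\section{Proofs of theoretical results}

\subsection{Proof of Lemma \ref{lem:proj}}
\begin{proof}
1. The matrix $\mathcal G$ has rank $K$, so $P=\mathcal G\mathcal G^+$, and its pseudoinverse satisfies $\|\mathcal G^+\|_F\le\sqrt K/\lambda$. By Weyl's inequality, $\|(I-Q)\mathcal G\|\le\sigma_{K+1}(G)+\Delta\le2\Delta$. Hence $d(Q,P)=\|(I-Q)\mathcal G\mathcal G^+\|_F\le2\delta$. A partition with projection $P_1$ has K-means cost $\|(I-P_1)\hat V\|_F^2=d(P_1,Q)^2$. Optimality gives $d(\hat P,Q)\le d(P,Q)$, so $d(\hat P,P)\le4\delta$.

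2. If $\chi\ge1/2$, use the trivial bound $\hat f\le N/N_{\min}\le K\kappa$. Otherwise put $H(a,k)=|\hat{\mathcal C}_a\cap\mathcal C_k|/|\hat{\mathcal C}_a|$. The rows of $H$ sum to one, and
\[
\chi=K-\tr(\hat PP)=\sum_k\chi_k,\qquad
\chi_k=\sum_a\frac{|\hat{\mathcal C}_a\cap\mathcal C_k|}{N_k}\big(1-H(a,k)\big).
\]
Since $\chi_k$ is a weighted average, some $a$ has $H(a,k)\ge1-\chi_k>1/2$. Different $k$ require different $a$, so we may relabel to get $H(k,k)\ge1-\chi_k$. Then $H(a,k)<1/2$ for $a\ne k$, and the formula for $\chi_k$ gives $|\mathcal C_k\setminus\hat{\mathcal C}_k|\le2\chi_kN_k$. At most $2\chi N_{\max}$ subjects are thus misclassified, and $\hat f\le2\kappa\chi$.

3. With the same labels,
\[
\textstyle\sum_l(\hat\Theta_l-\Theta_l)=(\Rs-Z\Ts')'\hat Z(\hat Z'\hat Z)^{-1}+\Ts(H-I)'.
\]
As $|\hat{\mathcal C}_k|\ge(1-2\chi_k)N_k\ge N_k/2$, we have $\|\hat Z(\hat Z'\hat Z)^{-1}\|_F^2\le2K/N_{\min}$. The absolute entries of $H-I$ sum to at most $2\chi$, so $\|H-I\|\le2\chi$.
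\end{proof}

\subsection{Proof of Lemma \ref{lem:exact}}
\begin{proof}
We first show that each row of $\hat V$ is close to its class average. Since $\|W^{(i)}\|\le\|W\|\le\Delta\le\lambda/100$, both $G$ and $\mathcal G+W^{(i)}$ have $K$ eigenvalues of magnitude at least $\lambda-\Delta$, and all others of magnitude at most $\Delta$. Collect the large ones in diagonal matrices $\hat\Lambda$ and $\Lambda^{(i)}$.

Fix $i$, and put $\mu=\|\hat V\|_{2,\infty}=\|Q\|_{2,\infty}$ and $\eta=\|Q-V^{(i)}(V^{(i)})'\|_F$. Then $\|V^{(i)}\|_{2,\infty}\le\mu+\eta$, so \eqref{eq:row} gives $\|W(i,:)V^{(i)}\|\le\delta\lambda(\mu+\eta)$. Also $W-W^{(i)}=e_iW(i,:)+ue_i'$ with $\|u\|\le\Delta\le\delta\lambda$. Take Frobenius norms in
\[
(I-Q)V^{(i)}\Lambda^{(i)}-G(I-Q)V^{(i)}=-(I-Q)(W-W^{(i)})V^{(i)}.
\]
Since $\|G(I-Q)\|\le\Delta$, this gives $(\lambda-2\Delta)\eta/\sqrt2\le2\delta\lambda(\mu+\eta)$, and hence $\eta\le\mu/4$. It follows that
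\[
\|W(i,:)\hat V\|=\|W(i,:)Q\|\le\delta\lambda(\mu+\eta)+\Delta\eta\le\tfrac32\delta\lambda\mu\qquad\text{for every }i.
\]
Now $(I-P)\hat V=(I-P)W\hat V\hat\Lambda^{-1}$ and $P$ averages rows, so $\|(I-P)\hat V\|_{2,\infty}\le4\delta\mu$. As $\|P\hat V\|_{2,\infty}\le\|P\|_{2,\infty}=N_{\min}^{-1/2}$, we get $\mu\le N_{\min}^{-1/2}+4\delta\mu$. Therefore
\[
\|(I-P)\hat V\|_{2,\infty}\le\epsilon:=\frac{5\delta}{\sqrt{N_{\min}}}\le\frac1{20\sqrt{N_{\max}}}.
\]

Let $y_k$ be the average row of $\hat V$ over $\mathcal C_k$. For $k\ne h$, the vector $b=Z(e_k/N_k-e_h/N_h)$ satisfies $Pb=b$. By Lemma \ref{lem:proj},
\[
\|y_k-y_h\|=\|Qb\|\ge(1-2\delta)\|b\|\ge N_{\max}^{-1/2}\ge20\epsilon .
\]
The optimal K-means cost is at most $4\delta^2\le N_{\min}\epsilon^2$. So each class contains a row within $\epsilon$ of a centre, and each $y_k$ has a centre within $2\epsilon$. These $K$ centres are distinct, so they are all the centres. Every row in $\mathcal C_k$ is within $3\epsilon$ of the $k$-th of them and at least $17\epsilon$ from the others. Hence $\hat f=0$.
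\end{proof}

\subsection{Proof of Lemma \ref{lem:conc}}
\begin{proof}
Lemma 3.4 of \cite{tropp} states that, for real $t$ and finitely many independent bounded random symmetric $m\times m$ matrices $A_q$,
\[
\textstyle\E\tr\exp\big(t\sum_qA_q\big)\le\tr\exp\big(\sum_q\log\E e^{tA_q}\big).
\]
Append the constant summand $-\sum_q\E A_q$ and use $\log B\preceq B-I$. With $\phi(x)=e^x-1-x$, this gives
\begin{equation}\label{eq:mgf}
\textstyle\E\tr\exp\big(t\sum_q(A_q-\E A_q)\big)\le m\exp\big\|\sum_q\E\phi(tA_q)\big\|.
\end{equation}
For a random symmetric matrix or scalar $Y$, any $w>0$, and $t=\frac12\sqrt{\tau/w}$, Markov's inequality gives
\begin{equation}\label{eq:tail}
\E\tr e^{\pm tY}\le(N+J)e^{52t^2w}\quad\Longrightarrow\quad\mathbb P\big(\|Y\|>40\sqrt{w\tau}\big)\le2e^{-6\tau}.
\end{equation}
We apply \eqref{eq:tail} to at most $2+2NK+N^2\le5N^2$ variables, which yields the stated probability.

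\medskip\noindent\emph{The response matrix.} Take $w=\rho L\max(N,J)$, so that $t\le1$. To each Bernoulli trial $\xi$ in $R_l(i,j)$, attach the matrix $A=\xi(e_ie_{N+j}'+e_{N+j}e_i')$ of order $N+J$. The centred sum of these matrices has norm $\|\Rs-\Rp\|$. Since
\[
0\preceq\phi(\pm tA)\preceq t^2A^2=t^2\xi(e_ie_i'+e_{N+j}e_{N+j}'),
\]
we have $\|\sum\E\phi(\pm tA)\|\le t^2w$. Part 1 follows from \eqref{eq:mgf} and \eqref{eq:tail}.

\medskip\noindent\emph{The Gram matrices.} From now on take $w=\nu$. The two hypotheses of part 2 give $tM^2\le1/2$ and $tM\rho N\le1/2$. The diagonal entries of $W$ have magnitude at most $\beta^2JL$. It thus suffices to treat the off-diagonal part $W_0$ of $W$, which is the same for both methods.

Let $x$ range over the $JL$ independent columns of $R_1,\dots,R_L$, and put $s=\sum_kx_k$. We have $e^{tMx_k}\le e^{1/2}$ and $\E e^{tMx_k}\le1+2tM\rho\le1+1/N$. By independence, any monomial $\psi$ in at most three coordinates of $x$ satisfies
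\begin{equation}\label{eq:tilt}
\E[\psi e^{tMs}]\le e^{3/2}(1+1/N)^N\,\E\psi\le13\,\E\psi .
\end{equation}
Let $A$ be $xx'$ with its diagonal set to zero, so that $W_0=\sum_x(A-\E A)$. The matrix $A$ is nonnegative, with row sums at most $Ms$. Hence $A^q\mathbf 1\le(Ms)^{q-2}A^2\mathbf 1$ entrywise for $q\ge2$. The norm of a symmetric matrix is at most its largest absolute row sum, so
\begin{align*}
\|\E\phi(\pm tA)\|&\le t^2\max_i\E\big[e^{tMs}(A^2\mathbf 1)_i\big]
\le13t^2\max_i\sum_{k\ne i}\sum_{h\ne k}\E[x_ix_k^2x_h]\\
&\le13t^2\big[N\rho^2(1+\rho)^2+N^2\rho^3(1+\rho)\big]\le52t^2\nu/(JL).
\end{align*}
The two terms in brackets come from $h=i$ and $h\ne i$, and we used $\E x_k^2\le\rho(1+\rho)$ and $\rho\le M$. Now \eqref{eq:mgf} and \eqref{eq:tail} give $\|W_0\|\le40\sqrt{\nu\tau}$.

\medskip\noindent\emph{The row condition.} Fix $i$ and a column $v$ of $V^{(i)}$, rescaled so that $\|v\|_\infty=1$. It depends only on the responses of the subjects other than $i$. With $\bar x=\E x$, write
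\[
W_0(i,:)v=Y+\frac1N\sum_{k\ne i}v_kY_k,\qquad
Y=\sum_x(x_i-\bar x_i)\sum_{k\ne i}x_kv_k,\qquad
Y_k=\sum_xN\bar x_i(x_k-\bar x_k).
\]
Given the other subjects' responses, the terms of $Y$ are independent and centred, and $|\sum_{k\ne i}x_kv_k|\le s-x_i$. Use $e^y\le1+y+y^2e^{|y|}$ conditionally, then the independence of the columns and \eqref{eq:tilt}:
\[
\E e^{\pm tY}\le\E\prod_x\Big(1+t^2\rho(s-x_i)^2e^{tM(s-x_i)}\Big)\le\prod_x\big(1+13t^2\rho\,\E s^2\big)\le e^{13t^2\nu}.
\]
The last step uses $\E s^2\le\rho N+\rho^2N^2$. Each $Y_k$ is a centred sum of independent Bernoulli trials with weights at most $\rho N\le1/t$, and the means of these trials sum to at most $\rho JL$. So \eqref{eq:mgf} with $m=1$ gives $\E e^{\pm tY_k}\le e^{t^2\rho^3N^2JL}\le e^{t^2\nu}$. By \eqref{eq:tail}, $|W_0(i,:)v|\le80\sqrt{\nu\tau}$, which proves \eqref{eq:row}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
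\begin{proof}
Work on the event of Lemma \ref{lem:conc}, and note that $\sigma_K(Z)=\sqrt{N_{\min}}$.

(i) Apply Lemma \ref{lem:proj} with $\mathcal G=\Rp$, $\lambda=a_1\rho L\sqrt{N_{\min}J}$ and $\Delta=40\sqrt{\rho L\max(N,J)\tau}$. Then $\delta=O(r_\Theta)$, and $\hat f_{\mathrm{SoR}}\le32K\kappa\delta^2=O(r_{\mathrm{SoR}})$.

(ii) If $\rho JL<M\tau$, then $\hat f_{\mathcal M}\le K\kappa\le r_0$. Otherwise apply Lemma \ref{lem:proj} with $\mathcal G=\Spop$, $\lambda=a_2\rho^2N_{\min}JL$ and $\Delta$ from Lemma \ref{lem:conc}:
\[
\hat f_{\mathcal M}\le32K\kappa\delta^2
=O\left(\frac{K^2N_{\max}}{N_{\min}^3}\Big[\frac{N\tau}{\rho^2JL}+\frac{\beta^4}{\rho^4}+\frac{MN^2\tau}{\rho JL}\Big]\right)=O(r_{\mathcal M}+r_0).
\]
Since $r_0\le M\rho N\,r_{\mathcal M}$, this settles the case $M\rho N\le1$. Assumption \ref{A5} gives $\rho JL\ge M\tau$ and $r_0\le cK$. If $r_{\mathcal M}>cK$, then $r_0\le r_{\mathcal M}$ and we are done. If $r_{\mathcal M}\le cK$, the display shows that $\kappa\delta^2=O(c)$. For small $c$, Lemma \ref{lem:exact} then gives $\hat f_{\mathcal M}=0$.

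(iii) Assumption \ref{A3} gives $\|\Ts\|_F\ge a_1\rho L\sqrt J$. By part 3 of Lemma \ref{lem:proj}, $\hat g\le O(r_\Theta)+2\chi$ whenever $\chi\le1/4$. For LCA-SoR, $\chi=O(r_\Theta^2)$, which is at most $\min(1/4,r_\Theta)$ for small $c$. For the Gram methods, $\chi=0$ by (ii).
\end{proof}

\subsection{Proof of Proposition \ref{prop:counter}}
\begin{proof}
Take $M=1$, three classes of size $N/3$, and three blocks of $J/3$ items. Let $B_l(j,k)=0$ unless item $j$ is in block $k$, where it equals $1,\frac12,\frac12$ for $k=1,2,3$. Assumptions \ref{A3} and \ref{A4} hold with $a_1^2=a_2=1/12$, and both Gram matrices are block diagonal. The remaining assumptions and the sizes of the rates follow by substituting the parameters below. Every statement about the data holds with probability tending to one. Recall that equal rows of $\hat V$ receive the same label.

(a) Take $L=1$, $N=J^4$ and $\rho=3(\log N)/J$. A subject in $\mathcal C_2\cup\mathcal C_3$ has all responses zero with probability $(1-\rho/2)^{J/3}\sim N^{-1/2}$. Each of these two classes therefore has at least $\sqrt N/6$ such subjects. All three blocks of $G$ are nonzero, because $\rho N\to\infty$. The top three eigenvalues are then nonzero, so these subjects have zero rows in $\hat V$ and share a label. That label is wrong for at least one of the two classes. Hence $\hat f_{\mathcal M}\ge(\sqrt N/6)/(N/3)$.

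(b) Take $J=N$, $L=N^3$ and $\rho=N^{-2}$, so that $r_\Theta=3\sqrt\tau/N$. By Chebyshev's inequality and a union bound, the diagonal entries of $\Ss$ are within $N^{7/4}$ of $N^2/3$ on $\mathcal C_1$ and of $N^2/6$ elsewhere. Its off-diagonal entries have mean and variance at most $\rho^2JL=1$. Thus $\E\|\St\|_F^2\le2N^2$, and $\|\St\|\le N^{3/2}$. Every eigenvalue of the first block of $\Ss$ therefore exceeds every eigenvalue of the other two, so $\hat V$ vanishes on $\mathcal C_2\cup\mathcal C_3$.

Two estimated classes consequently lie inside $\mathcal C_1$, and their columns of $\sum_l\hat\Theta_l$ vanish outside the first block of items. Under any labelling, one of these columns is compared with column 2 or 3 of $\Ts$. Hence $\hat g^2\ge\frac14\big/\big(1+\frac14+\frac14\big)=\frac16$.

(c) Take $L=1$, $J=N^{15}$ and $\rho=N^{-9}$, so that $r_\Theta=3\sqrt{\tau/(\rho N)}$. Since $\rho^2N^2J=1/N$, the rows of $R_1$ have disjoint supports, and $R_1R_1'$ is diagonal. Its $N$ diagonal entries are independent binomials with means at least $\rho J/6=N^6/6$ and point probabilities $O(N^{-3})$. They are therefore distinct and all at least $\rho J/7$. So the columns of $\hat V$ are coordinate vectors up to sign, and all but three subjects have zero rows.

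Some estimated class then has at most three members. Its column of $\hat\Theta_1$ has squared norm at least $\rho J/21$, while $\|\Theta_1\|_F^2\le\rho^2J$. Hence $\hat g\ge(21\rho)^{-1/2}-1\ge N^{1/3}r_\Theta$ for large $N$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{afwz} E. Abbe, J. Fan, K. Wang and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.} 48 (2020).
\bibitem{bach} F. Bach and M. Jordan. Learning spectral clustering, with application to speech separation. \emph{J. Mach. Learn. Res.} 7 (2006).
\bibitem{braun} G. Braun. Strong consistency guarantees for clustering high-dimensional bipartite graphs with the spectral method. arXiv:2304.06903 (2023).
\bibitem{cai} C. Cai, G. Li, Y. Chi, H. V. Poor and Y. Chen. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. \emph{Ann. Statist.} 49 (2021).
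\bibitem{joseph} A. Joseph and B. Yu. Impact of regularization on spectral clustering. \emph{Ann. Statist.} 44 (2016).
\bibitem{leilin} J. Lei and K. Z. Lin. Bias-adjusted spectral clustering in multi-layer stochastic block models. \emph{J. Amer. Statist. Assoc.} 118 (2023). arXiv:2003.08222.
\bibitem{meila} M. Meil\u{a}. Local equivalences of distances between clusterings: a geometric perspective. \emph{Mach. Learn.} 86 (2012).
\bibitem{nst} M. Ndaoud, S. Sigalla and A. B. Tsybakov. Improved clustering algorithms for the bipartite stochastic block model. \emph{IEEE Trans. Inform. Theory} 68 (2022). arXiv:1911.07987.
\bibitem{qing24} H. Qing. Latent class analysis for multi-layer categorical data. arXiv:2408.05535 (2024).
\bibitem{qing26} H. Qing. Exact community recovery in bipartite networks. arXiv:2609.12445 (2026).
\bibitem{swz} L. Su, W. Wang and Y. Zhang. Strong consistency of spectral clustering for stochastic block models. \emph{IEEE Trans. Inform. Theory} 66 (2020). arXiv:1710.06191.
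\bibitem{su} W. Su, X. Guo, X. Chang and Y. Yang. Spectral co-clustering in multi-layer directed networks. arXiv:2307.10572 (2023).
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12 (2012).
\end{thebibliography}
\end{document}
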